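\documentclass[aps,pre,amsmath,amssymb,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Iterative suppression of rare events by a uniform force, and its limit in one dimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how strongly a force that depends only on time, and whose amplitude is unrestricted, can suppress noise--induced escape in an overdamped system. Take a one--dimensional landscape that is flat over a length $L$, except for a defect of height $E$ and width $w\ll L$. Constant forces give an activation energy of order at most $E$. We construct an iterated periodic protocol that raises it to order $E\sqrt{L/w}$. This holds even for $E$ far below $k_BT$, with constants that depend on the shape of the defect and on a lower bound for $E/k_BT$. The same protocol confines any network whose nodes all carry the defect and whose other forces obey a stated bound. Conversely, in one dimension we bound the lifetime and the effective diffusion, for every bounded force field and every protocol, in terms of the root--mean--square force. The square--root law is therefore optimal. For a steep sawtooth at weak noise the best activation energy for diffusion is asymptotically $\frac14E\sqrt{L/w}$. For a sinusoid, no protocol lowers the diffusion coefficient at all.
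\end{abstract}

\maketitle

%*************************
\section{Introduction.}
\label{sec:intro}
%*************************
Much of the control theory of small systems concerns the cheapest way of changing their state \cite{seifert,schmiedl,zhong}. A second concern is to keep the state once it is reached, since noise eventually drives the system over any barrier \cite{hanggi}. Feedback can prevent this, but it requires measurements. The simplest alternative is an additive force fixed in advance. Forte and Vural \cite{forte} used such a force to move the equilibrium of a non--linear network in small steps. They noted that their iteration gives no control over rare events, and they suggested a tilt as a way of inhibiting jumps in a sinusoidal potential.

A good deal is known about particular drives. Escape rates under periodic forcing have been computed at weak noise \cite{lehmann}, and such forcing can prolong the life of an unstable state \cite{mantegna}. Optimal fields have been derived from the most probable escape path \cite{smelyanskiy,khasin}; see also \cite{pulse}. The effective diffusion in a periodic potential is known without forcing \cite{lifson} and under a constant force \cite{reimann01}, and it has recently been given a dual representation for fluctuating potentials \cite{frydel}. To our knowledge, the best suppression over \emph{all} protocols has not been determined.

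Here we study this optimum for the equation
\begin{equation}
dq=\bigl[F(q)+\lambda(t)\bigr]dt+\sqrt2\,dB,
\label{eq:sys}
\end{equation}
where $B$ is a standard Brownian motion and $F$ is bounded and measurable. Energies are in units of $k_BT$, and the free diffusion coefficient is one. A \emph{protocol} is any deterministic, locally integrable $\lambda$. We measure its success by the exit time from an interval or, when $F$ is periodic, by
\begin{equation}
D[\lambda]=\liminf_{t\to\infty}\frac{\Var q(t)}{2t},
\qquad D_{\min}=\inf_\lambda D[\lambda].
\end{equation}
The quantity $\ln(1/D)$ plays the role of an activation energy.

Our main result concerns a \emph{defect} of height $E$ and width $w$,
\begin{equation}
f(q)=\frac Ew\,\varphi\Bigl(\frac qw\Bigr).
\label{eq:defect}
\end{equation}
The profile $\varphi$ is any Lipschitz function on $\mathbb R$ that vanishes outside $[0,1]$ and is not identically zero. It may describe a step, a bump or a well. For a length $L$ we write
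\begin{equation}
\mathcal E=E\sqrt{L/w}.
\end{equation}

\begin{theorem}
\label{thm:main}
For every profile $\varphi$ and every $E_0>0$ there are $c>0$ and $\Lambda_0$ with the following property. If $E\ge E_0$ and $L\ge\Lambda_0w$, there is one smooth periodic protocol $\lambda$ for which both statements below hold.

(a) Consider any network
\begin{equation}
dq_i=\bigl[f(q_i)+G_i(\mathbf q,t)+\lambda(t)\bigr]dt+\sqrt2\,dB_i,
\qquad i=1,\dots,N,
\end{equation}
with $|G_i|\le c\,\mathcal E/L$ on the cube $[-L,L]^N$ and $|q_i(0)|\le L/5$. The probability of leaving the cube before time $t$ is at most $N(1+t/L^2)\,e^{-c\mathcal E}$.

(b) If $F$ has period $L$ and $|F-f|\le c\,\mathcal E/L$ on $[0,L]$, then $D[\lambda]\le e^{-c\mathcal E}$.
\end{theorem}

Thus a defect of a hundredth of $k_BT$ can hold the system for as long as we wish, provided that it is narrow enough. The protocol is universal in that it does not depend on $N$ or on the $G_i$. No stability is assumed.

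The second result limits what any protocol can do. On an interval of length $L$, let $\bar F$ be the mean of $F$ and define $V$ by $V'=\bar F-F$. Write $\Delta V=\osc V$, where $\osc=\max-\min$, and put
\begin{equation}
S=\frac12\,\Delta V+\frac14\Bigl(L\int V'^2\,dq\Bigr)^{1/2}.
\label{eq:S}
\end{equation}

\begin{theorem}
\label{thm:limit}
For Eq.~\eqref{eq:sys} with any bounded $F$ and any protocol:

(a) the mean exit time from the interval is at most $14\,(2+S)L^2e^{S}$;

(b) if $F$ has period $L$, then $D[\lambda]\ge e^{-S}$.
\end{theorem}

Since $\Delta V\le\frac12\int|V'|$, we have $S\le\frac12(L\int F^2)^{1/2}$, which is $O(\mathcal E)$ for a defect. The exponent in Theorem~\ref{thm:main} is therefore optimal up to a constant factor. In two standard potentials we can say more.

\begin{theorem}
\label{thm:exact}
(a) Let $F=-V'$, where $V$ is smooth, even and $L$--periodic, and $V''$ is non--increasing on $[0,L/2]$. Then $\lambda=0$ is optimal:
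\begin{equation}
D_{\min}=L^2\Bigl(\int_0^Le^{V}dq\int_0^Le^{-V}dq\Bigr)^{-1}.
\label{eq:LJ}
\end{equation}
Up to a translation, this covers the sinusoid of any amplitude.

(b) Let $F=-V'$, where $V$ is the $L$--periodic sawtooth that rises linearly by $E$ on $[0,w]$ and falls linearly on $[w,L]$. As $E\to\infty$ and $L/w\to\infty$, at any relative rate,
\begin{equation}
\ln\frac1{D_{\min}}=\Bigl(\frac14+o(1)\Bigr)E\sqrt{\frac Lw}.
\end{equation}
\end{theorem}

Several ingredients have a history. Transport by a moving potential is the stochastic Stokes drift \cite{faucheux,jansons,broeck}, a relative of the ratchet effect \cite{reimann02}, and Lemma~\ref{lem:drag} is its single--defect form. Bounded but time--dependent weights are known to destroy Gaussian bounds for random walks \cite{huang}. Gaining reliability by nested repetition is an idea from fault--tolerant computation \cite{neumann}. Theorem~\ref{thm:limit} uses Nash's logarithmic functional \cite{nash}, and Theorem~\ref{thm:exact}(a) uses a symmetrization argument of the type in \cite{alvino}. The new step is to treat a shaken defect as a stronger defect, and to iterate.

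In Sec.~\ref{sec:iter} we set up the iteration. In Sec.~\ref{sec:spec} we start it for high defects and build the trap. Sec.~\ref{sec:gen} treats defects of any height and proves Theorem~\ref{thm:main}. Sec.~\ref{sec:ex} proves Theorems~\ref{thm:limit} and~\ref{thm:exact}, and Sec.~\ref{sec:concl} concludes. Two estimates are derived in the appendices.

%*************************
\section{Iterative solution to the trapping problem.}
\label{sec:iter}
%*************************
We use three standard facts, and we write $\langle\cdot\rangle$ for expectations.

First, an equation such as \eqref{eq:sys} has a unique strong solution \cite{zvonkin}. Solutions driven by the same noise therefore never cross. If $F$ has period $L$, this gives
\begin{equation}
|q(t)-q'(t)|\le|q(0)-q'(0)|+L.
\label{eq:order}
\end{equation}
In particular, $D[\lambda]$ is the same for all bounded initial conditions.

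Second, lowering a Lipschitz drift by any adapted amount lowers the solution, by Gronwall's inequality.

Third, by Girsanov's theorem and Pinsker's inequality, changing a bounded drift by $\delta b$ changes the law of the path on $[0,t]$ by at most
\begin{equation}
\Bigl\langle\int_0^t|\delta b|^2\,ds\Bigr\rangle^{1/2}
\label{eq:girs}
\end{equation}
in total variation.

Now take $F=f$, and set $y=q+\gamma(t)$ with $\dot\gamma=-\lambda$. Then
\begin{equation}
dy=f\bigl(y-\gamma(t)\bigr)dt+\sqrt2\,dB.
\label{eq:frame}
\end{equation}
In this frame the particle is free, except on the interval $\gamma(t)+[0,w]$, which we move at will. We allow any locally bounded measurable path $\gamma$. Its jumps will be smoothed in Sec.~\ref{sec:trap}.

A path $\gamma$ on $[0,\tau]$ is an \emph{$(\ell,\tau,H)$--sweep} if
\begin{equation}
\gamma(t)+[0,w]\subset[-2\ell,2\ell],\qquad
\Pr\bigl[y(\tau)>-\ell\mid y(0)=0\bigr]\le e^{-H},\qquad
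\tau H\le\ell^2 .
\end{equation}
Its \emph{efficiency} is the product of its speed and its exponent,
\begin{equation}
m=\ell H/\tau .
\end{equation}
The aim is to make $H$ large while keeping $m$ almost unchanged.

Fix a sweep, an integer $n\ge2$ and a shift $d$ with $0<d\le a$, where
\[
a=n\ell,\qquad t_0=n\tau .
\]
A \emph{train} is a sequence of passes, each of duration $t_0$. Pass $j=0,1,\dots$ consists of $n$ consecutive copies of the sweep, translated by $-jd-i\ell$ for $i=0,\dots,n-1$. The position of the particle relative to the start of pass $j$ is
\[
Z_j=y(jt_0)+jd .
\]
To cross the swept zone, the particle must slip through one pass after another. The next lemma, proved in Appendix~\ref{app:train}, bounds the probability of this.

\begin{lemma}
\label{lem:train}
Let $p>0$ satisfy
\begin{equation}
p^2t_0+pd+4p\ell+\ln n+10\sqrt H+\frac{2H}{\sqrt n}\le H .
\label{eq:cond}
\end{equation}
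If $Z_0\le z$ with $d-a\le z\le0$, then for every $k$
\begin{equation}
\Pr\Bigl[\max_{j\le k}Z_j>0\Bigr]\le(k+1)\,e^{pz}.
\label{eq:train}
\end{equation}
Moreover, during any one pass $y$ exceeds its value at the start of the pass by at most $4\ell+\Omega$, where $\langle e^{\theta\Omega}\rangle\le\exp(\theta^2t_0+5\theta\sqrt{t_0})$ for all $\theta>0$.
\end{lemma}

A finite train is itself a sweep, and this is the iterative step.

\begin{lemma}
\label{lem:step}
Suppose there is an $(\ell,\tau,H)$--sweep with $H\ge10^4$, and let $s=\lfloor\sqrt H\rfloor$. Then there is a sweep with
\[
\ell'=(s^4-s^3)\,\ell,\qquad\tau'=s^5\tau,\qquad H'=(s-22)H .
\]
\end{lemma}

\begin{proof}
Take $n=s^3$, $d=s^2\ell$, $k=s^2$ and $p=(1-20/s)H/d$. Because $\tau H\le\ell^2$ and $s^2\le H$, the five terms on the left of \eqref{eq:cond} other than $pd$ are at most $1$, $4$, $3$, $10$ and $2$ times $H/s$. Hence \eqref{eq:cond} holds.

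Start the particle at $z=d-a$ and run $k$ passes. If $Z_k\le0$, it has moved left by at least $kd-a=\ell'$. By \eqref{eq:train}, this fails with probability at most
\[
(s^2+1)\,e^{-(1-20/s)(s-1)H}\le e^{-H'}.
\]
Relative to the starting point, the defect stays in $[-kd-\ell,\,a+2\ell]\subset[-2\ell',2\ell']$. Finally, $\tau'H'\le s^6\ell^2\le\ell'^2$.
\end{proof}

One step multiplies $m$ by a factor between $1-23/s$ and $1$. Also $s\ge100$, and $s$ grows by a factor of at least $8$ at each step. Starting from $(\ell_0,\tau_0,H_0)$ with $H_0\ge10^4$, we obtain sweeps with $H_j\to\infty$ and
\begin{equation}
\Bigl(1-\frac{27}{\sqrt{H_0}}\Bigr)m_0\le m_j\le m_0,\qquad
H_{j+1}\le H_j^{3/2},\qquad
\frac{\ell_j}{\ell_0}\le\Bigl(\frac{H_j}{H_0}\Bigr)^5 .
\label{eq:levels}
\end{equation}
The last inequality follows from $s^4\le(s-22)^5$.

%*************************
\section{Special case: high defects.}
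\label{sec:spec}
%*************************
When the noise is weak, a first sweep is obtained by dragging the defect at constant speed. We need an elementary estimate. Let $dx=b_t\,dt+\sqrt2\,dB$ with $x(0)\le0$. Suppose that $b_t\le-u<0$ whenever $0<x<h$, and that $uh\ge2$. Then
\begin{equation}
\Pr[x\text{ reaches }h\text{ by time }t]\le2u^2t\,e^{-uh}.
\label{eq:cross}
\end{equation}
Indeed, until $h$ is reached, the process $e^{ux_+}-1-ux_+$ has drift at most $u^2$. It starts from zero, and at $x=h$ it is at least $e^{uh}/2$.

\begin{lemma}
\label{lem:high}
Suppose that $\varphi\le-\kappa<0$ on an interval of length $r$, and fix $K\ge2$. For all large $E$ the defect \eqref{eq:defect} has a sweep with $\ell=Kw$ and $\ell^2\le(2K/r)\tau H$. As $E\to\infty$, it satisfies $H\to\infty$ and
\begin{equation}
m=\bigl(1+o(1)\bigr)\frac{K}{K+r}\,\frac{\kappa^2rE^2}{4w}.
\end{equation}
\end{lemma}

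\begin{proof}
Put $u=\kappa E/2w$, so that $f\le-2u$ on some $[x_0,x_0+rw]\subset[0,w]$. Take $\gamma(t)=-x_0-ut$ and $\tau=(K+r)w/u$. The process $x=y+ut$ has drift at most $-u$ on $(0,rw)$. If it does not reach $rw$, then $y(\tau)\le-Kw$. By \eqref{eq:cross} we may take
\[
H=\tfrac12\kappa rE-\ln\bigl[\kappa E(K+r)\bigr].
\]
For large $E$ we have $urw/2\le H\le urw$, and the remaining claims follow by substitution.
\end{proof}

\subsection{Design of a universal trap.}
\label{sec:trap}
A train blocks escape to the right. If it also advances to the left, it catches up with a particle that tries to diffuse away on that side. Balancing the two effects gives a trap.

\begin{proposition}
\label{prop:trap}
Fix $0<\eta\le1/8$ and $\Pi\ge1$. Suppose that $f$ has an $(\ell_0,\tau_0,H_0)$--sweep of efficiency $m_0$, with $H_0\ge10^4$ and $\ell_0^2\le\Pi\tau_0H_0$. Let $L/\ell_0$ exceed a constant depending only on $\eta$ and $\Pi$, and put
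\begin{equation}
v=(1-\eta)\Bigl[\Bigl(1-\frac{27}{\sqrt{H_0}}\Bigr)\frac{m_0}{L}\Bigr]^{1/2},
\qquad I=(w-L,\,L).
\end{equation}
There is a smooth protocol $\lambda$, with mean $v$ and period $t_0\in[v^{-2},L/v]$, for which the following holds.

Let $dq=(b_t+\lambda)dt+\sqrt2\,dB$, with $b_t$ bounded and adapted. Let $0\le\beta\le v/2$, and assume that until $q$ leaves $I$,
\begin{equation}
b_t\le f(q),\qquad\text{and}\qquad b_t\ge-\beta\ \text{ whenever } q<0 .
\label{eq:hyp}
\end{equation}

(a) If $|q(0)|\le L/4$, the probability of leaving $I$ by time $t$ is at most
\begin{equation}
(1+t/L^2)\exp\Bigl\{-(v-\beta)\bigl[(\tfrac12-\eta)L-|q(0)|\bigr]\Bigr\}.
\label{eq:life}
\end{equation}

(b) If $b_t=b(q)$ for an $L$--periodic function $b$, then, with an absolute constant $C$,
\begin{equation}
D[\lambda]\le C\Bigl(1+\frac{\sup b^2}{v^2}\Bigr)e^{-\mathcal B},
\qquad\mathcal B=(v-\beta)(\tfrac12-\eta)L .
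\label{eq:diff}
\end{equation}
\end{proposition}

\begin{proof}
We prove (a) here, and deduce (b) from it in Appendix~\ref{app:diff}. All limits refer to $\Lambda=L/\ell_0\to\infty$ and are uniform for given $\eta$ and $\Pi$. Since $m_0\ell_0\ge H_0^2$, we have $(vL)^2\ge m_0L/2\ge\Lambda$.

\emph{Choice of the train.} In \eqref{eq:levels}, take the first level $(\ell,\tau,H)$ with $H\ge\ln^2\Lambda$. Either it is level zero or $H\le\ln^3\Lambda$. In both cases $\ell/\ell_0\le\ln^{15}\Lambda$. Set
\[
n=\lfloor L/2\ell\rfloor,\qquad p=v,\qquad d=vt_0 .
\]
Then $n\to\infty$, $n\le\Lambda$ and $a=L/2-o(L)$. From $t_0=aH/m$ and \eqref{eq:levels} we get
\[
2\le p^2t_0+pd=2v^2t_0\le(1-\eta)^2H .
\]
The other terms in \eqref{eq:cond} are $o(H)$; for the term $4p\ell$ this follows from $(v\ell/H)^2\le\Pi(\ell/\ell_0)^2/\Lambda$. So \eqref{eq:cond} holds. Also $d^2\le Ht_0\le n\ell^2$, so $d=o(L)$. This proves the stated bounds on $t_0$.

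The path $\tilde\gamma=\gamma+vt$ has period $t_0$ and satisfies
\begin{equation}
\tilde\gamma(t)+[0,w]\subset[-a-\ell,\;2\ell+d].
\label{eq:band}
\end{equation}
Replace it by a smooth periodic path that still obeys \eqref{eq:band} and has $\tilde\gamma(0)=-a$. By \eqref{eq:girs}, we can choose this path so close in mean square that the law of \eqref{eq:frame} over $k$ passes changes by at most $\sqrt k\,e^{-vL}$. Define
\[
\lambda=v-\dot{\tilde\gamma},\qquad W=q+\tilde\gamma .
\]
Then $dW=(b_t+v)dt+\sqrt2\,dB$ and $W(0)=q(0)-a$. After the exit time we redefine $b_t=f(q)$, so that \eqref{eq:hyp} always holds. The time $t$ is covered by $k\le1+v^2t$ passes.

\emph{Exit to the right.} By comparison, it suffices to treat $b_t=f(q)$. Up to the error just stated, we may also use the unsmoothed train. Suppose that $Z_j\le0$ and $\Omega\le L/4$ in all $k$ passes. Then $W\le d+4\ell+L/4$, and \eqref{eq:band} gives $q<L$.

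Apply Lemma~\ref{lem:train} with $z=|q(0)|+d-a$ and $\theta=4v$, and note that $v^2t_0=o(vL)$. The probability of an exit to the right is at most
\[
(k+1)\,e^{-v(a-d-|q(0)|)}+2k\,e^{-vL/2}.
\]

\emph{Exit to the left.} Let $x=-a-\ell-|q(0)|-W$, so that $x(0)\le0$. When $x>0$ we have $q<0$ by \eqref{eq:band}, so the drift of $x$ is at most $-(v-\beta)$. An exit to the left requires $x$ to reach
\[
h=L-a-3\ell-d-|q(0)| .
\]
By \eqref{eq:cross}, this has probability at most $2v^2t\,e^{-(v-\beta)h}$.

Both $h$ and $a-d-|q(0)|$ equal $L/2-|q(0)|+o(L)$. All prefactors are $O\bigl((vL)^2(1+t/L^2)\bigr)$. Since $vL\to\infty$, the term $\eta L$ in \eqref{eq:life} absorbs these corrections.
\end{proof}

%*************************
\section{General case.}
\label{sec:gen}
%*************************
A shallow defect cannot drag the particle reliably, so the first sweep has to be built by a different iteration. Its principle is that a steep step of height $M$, dragged and repositioned many times, acts on a larger scale as a step of height close to $e^M-1$.

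In the three lemmas below we rescale to $w=1$. A \emph{move} is a bounded path $\gamma$ on a finite interval $[0,\tau]$. Its \emph{strength} is
\begin{equation}
M=\frac1\tau\int_{\mathbb R}\delta(x)\,dx,
\qquad\delta(x)=x-\langle y(\tau)\mid y(0)=x\rangle .
\end{equation}
The function $\delta$ has Gaussian tails, because a distant particle is unlikely to meet the defect.

\begin{lemma}
\label{lem:drag}
Let $g$ be a Lipschitz force that vanishes outside $[0,1]$, let $U(z)=-\int_0^zg$, and let $v>0$. As $\tau\to\infty$, the strength of the move $\gamma=-vt$ for the force $g$ tends to
\begin{equation}
M_g(v)=v^2\int_0^\infty ds\,e^{-vs}\int_{\mathbb R}dz\,\bigl(e^{U(z)-U(z-s)}-1\bigr).
\label{eq:drag}
\end{equation}
If $g\not\equiv0$, then $M_g(v)>U(1)$. If $g\le0$, then $M_g(v)\ge e^{-v}(e^{U(1)}-1)$.
\end{lemma}

\begin{proof}
The process $z=y+vt$ has drift $v+g(z)$. Define $\chi$ by $\chi(0)=0$ and
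\[
\chi'(z)=v\int_0^\infty e^{-vs}\bigl(e^{U(z)-U(z-s)}-1\bigr)ds .
\]
Both $\chi$ and $\chi'$ are bounded, $\chi$ vanishes for $z\le0$, and $v\chi(+\infty)=M_g(v)$. Differentiation gives $\chi''+(v+g)(1+\chi')=v$. Hence $z+\chi(z)-vt$ is a martingale with variance $O(t)$, and
\[
\delta(x)=\langle\chi(z(\tau))\rangle-\chi(x).
\]

Put $x=-\zeta v\tau$. As $\tau\to\infty$, $\delta$ tends to $\chi(+\infty)$ for $0<\zeta<1$, and to zero for $\zeta\notin[0,1]$. By the strong Markov property, $|\delta|$ is at most $2\sup|\chi|$ times the probability of meeting the defect. For large $\tau$ this is at most a constant times $(1+\zeta^2)^{-1}$. Dominated convergence gives \eqref{eq:drag}.

The first inequality follows from $e^X-1>X$ for $X\ne0$, together with $\int[U(z)-U(z-s)]dz=sU(1)$. If $g\le0$, the integrand in \eqref{eq:drag} is non--negative, and it equals $e^{U(1)}-1$ for $1\le z\le s$. This gives the second inequality.
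\end{proof}

Next we scatter copies of a move over a large region. Suppose $f$ has a move of duration $\tau$ and strength $M>0$. Fix $v\ge0$, $t>0$ and a Lipschitz probability density $\mu$ of compact support. For large $R$, put $h=\tau/R^2$ and perform the move $\lceil t/h\rceil$ times. Translate copy $j=0,1,\dots$ by $R(\zeta_j-vjh)$, where the $\zeta_j$ are independent with density $\mu$. We call the result the \emph{scattered move}.

\begin{lemma}
\label{lem:scatter}
Let $y(0)=Rz_0$. As $R\to\infty$, the final position divided by $R$ converges in law to the solution of \eqref{eq:frame} at time $t$, with force $-M\mu$, path $\gamma(s)=-vs$ and starting point $z_0$. The expected strength of the scattered move converges to the strength of this limiting move.
\end{lemma}

\begin{proof}
The sequence $z_j=y(j\tau)/R+vjh$ is a homogeneous Markov chain. From the state $z$, the mean increment of $y$ is
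\begin{equation}
-\frac1R\int\delta(x)\,\mu(z-x/R)\,dx=-\frac{M\tau}{R}\,\mu(z)+O(R^{-2}).
\label{eq:onestep}
\end{equation}
The increment of $y$ is a Brownian increment plus a bounded term, and that term is non--zero with probability $O(1/R)$. Uniformly in $z$, the increment of $z_j$ therefore has mean $h[v-M\mu(z)+o(1)]$, second moment $h[2+o(1)]$ and fourth moment $O(h^2)$.

A chain with time step $h$ and these moments converges in law to the diffusion with Lipschitz drift $v-M\mu$ and noise $\sqrt2\,dB$ (\cite{stroock}, Sec.~11.2). Its second moments stay bounded, so its mean converges as well.

The expected strength is $(t+o(1))^{-1}\int(z_0-\langle y_{\rm final}\rangle/R)\,dz_0$, and it remains to dominate the integrand. The defect stays in $[-KR,KR]$ for a fixed $K$, and the particle is free until it enters this interval. The copy during which it enters contributes a bounded displacement. By \eqref{eq:onestep}, all later copies together contribute a mean displacement $O(R)$. So the integrand is at most a constant times the probability that a free particle started at $z_0$ meets $[-K,K]$ by time $t+1$. This is integrable in $z_0$.
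\end{proof}

The randomness of the $\zeta_j$ is only a device. Strengths and failure probabilities are averages over the $\zeta_j$. For either quantity, some deterministic choice does at least as well as the average.

\begin{lemma}
\label{lem:seed}
Suppose that $f\not\equiv0$ and $\int f\le0$. Then $f$ has moves of arbitrarily large strength. For every $H>0$ it has an $(\ell,\tau,H)$--sweep whose failure probability is strictly less than $e^{-H}$.
\end{lemma}

\begin{proof}
Let $M^*$ be the supremum of the strengths. Lemma~\ref{lem:drag} with $g=f$ shows that $M^*>0$. Take any move of strength $M>0$, and apply Lemma~\ref{lem:scatter} with $\mu$ supported in $[0,1]$. Let $R\to\infty$, then $t\to\infty$, and then $v\to0$. Lemma~\ref{lem:drag} with $g=-M\mu$ yields
\begin{equation}
M^*\ge e^M-1 .
\end{equation}
A finite $M^*$ would satisfy $M^*\ge e^{M^*}-1>M^*$. Hence $M^*=\infty$.

Now choose $\mu$ supported in $[-\frac32,\frac32]$, with $\mu\ge\frac14$ on $[-\frac54,\frac54]$. Take $v=0$, $z_0=0$ and $t=8/M$. In the time variable $s=Mt$, the limiting equation is $dz=-\mu(z)ds+\sqrt{2/M}\,dB$ on $[0,8]$. Its noiseless solution ends at or below $-\frac54$. So we can fix $M\ge9H$ so large that the end point lies in $[-1,\infty)$ with probability less than $e^{-H}/2$.

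For large $R$, some realization of the scattered move then fails to bring the particle to $(-\infty,-R]$ with probability less than $e^{-H}$. The defect stays in $[-2R,2R]$, and the duration is at most $9R^2/M\le R^2/H$. This is a sweep with $\ell=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The reflection $q\to w-q$ preserves the interval $I$ and reverses the sign of $\int\varphi$. We may therefore assume that $\int\varphi\le0$ and $|q_i(0)|\le L/4$. In particular, $\varphi$ is negative on some interval.

We claim that for every $E\ge E_0$ there is a sweep with
\[
H_0\ge10^4,\qquad\ell_0\le Kw,\qquad\ell_0^2\le\Pi\tau_0H_0,\qquad m_0\ge c_1E^2/w,
\]
where $K$, $\Pi$ and $c_1>0$ depend only on $\varphi$ and $E_0$. By scaling we can take $w=1$. Lemma~\ref{lem:high} covers all $E$ above some $E_1$. For each $E\in[E_0,E_1]$, Lemma~\ref{lem:seed} gives a sweep with $H_0=10^4$, and by \eqref{eq:girs} it remains a sweep for nearby values of $E$. Finitely many of these sweeps cover $[E_0,E_1]$, which proves the claim.

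Apply Proposition~\ref{prop:trap} with $\eta=1/8$. Then $vL\ge c_2\mathcal E$ for some $c_2(\varphi,E_0)>0$. Put $\beta=c_2\mathcal E/2L$, and subtract the constant $\beta/2$ from the protocol. If $|G_i|\le\beta/2$, then
\[
b_t=f(q_i)+G_i-\beta/2
\]
satisfies \eqref{eq:hyp} until the first node leaves $I$. After that time we may redefine $b_t=f(q_i)$. The exponent in \eqref{eq:life} is at least $vL/16$, and summing over the nodes proves (a).

For (b), note that the other periodic copies of the defect lie outside $I$. So $b=F-\beta/2$ satisfies \eqref{eq:hyp}. The prefactor in \eqref{eq:diff} is $O(L/w)=O(\mathcal E^2)$. It is absorbed by decreasing $c$ and increasing $\Lambda_0$.
\end{proof}

%*************************
\section{Examples and limits of application.}
\label{sec:ex}
%*************************
\subsection{The limit for one--dimensional systems.}
We now prove Theorem~\ref{thm:limit}. The arguments give inequalities at finite times, so we may assume that $F$ and $\lambda$ are smooth. To see this, work in the frame \eqref{eq:frame}, mollify $F$, and approximate $\gamma$ uniformly. The drifts converge boundedly and in measure, and $y(t)$ has a density. By \eqref{eq:girs} the laws converge in total variation, and bounded drifts make the variances converge too. Mollification does not increase $S$. We also absorb $\bar F$ into $\lambda$.

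Let $F$ have period $L$, and let $\rho(x,s)$ be the density of $q(s)$ modulo $L$. The function $u(x,s)=\langle q(t)\mid q(s)=x\rangle$ satisfies $\int_0^Lu_x\,dx=L$. It\^o's formula gives $q(t)=u(q(0),0)+\sqrt2\int_0^tu_x\,dB$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Var q(t)\ge2\int_0^t\!ds\int_0^L u_x^2\,\rho\,dx
\ge2\int_0^t\frac{L^2\,ds}{\int_0^L\rho^{-1}dx}
\ge2\int_0^te^{-\osc\ln\rho}\,ds .
\label{eq:var}
\end{equation}

Define
\[
\mathcal G=\int_0^L\ln(L\rho)\,dx,\qquad
\mathcal N^2=\int_0^L\bigl(\partial_x\ln\rho+\tfrac12V'\bigr)^2dx,\qquad
\sigma^2=\int_0^LV'^2dx .
\]
Jensen's inequality gives $\mathcal G\le0$. Divide the Fokker--Planck equation $\rho_s=\rho_{xx}+[(V'-\lambda)\rho]_x$ by $\rho$ and integrate. The protocol drops out, and we find
\begin{equation}
\dot{\mathcal G}=\mathcal N^2-\sigma^2/4 .
\label{eq:nash}
\end{equation}
The oscillation of a periodic function is at most half its total variation. Applied to $\ln\rho+V/2$, this gives
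\begin{equation}
\osc\ln\rho\le\tfrac12\Delta V+\tfrac12\sqrt L\,\mathcal N .
\label{eq:osc}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(b) Start from the uniform density, so that $\mathcal G(0)=0$. By \eqref{eq:nash}, the time average of $\mathcal N$ over $[0,t]$ is at most $\sigma/2$. Equations \eqref{eq:var} and \eqref{eq:osc}, with Jensen's inequality, give $\Var q(t)\ge2t\,e^{-S}$.

(a) The potential $V$ takes equal values at the two ends of the interval. Join them by a flat segment of length $L/(1+S)$. On the resulting circle, \eqref{eq:S} has a value $S'\le S+\frac12$. Rescale the circle to length one, so that $S'\le\sigma/2$, and start from any point.

We claim that $\mathcal N\le\sigma/2+1$ at some time in $(0,\frac54]$. Suppose not, and put $g=-\mathcal G-S'$. Since $-\mathcal G\le\osc\ln\rho$, Eq.~\eqref{eq:osc} gives $2g\le\mathcal N-\sigma/2$. Then \eqref{eq:nash} implies both
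\[
\dot g\le-4g_+^2\qquad\text{and}\qquad\dot g<-(1+\sigma).
\]
The first inequality gives $g(\frac14)\le1$. The second then gives $g(\frac54)<-\sigma\le-S'$, which contradicts $\mathcal G\le0$.

At the time so found, $\rho\ge e^{-S-1}$ everywhere. The flat segment is a fraction $1/(2+S)$ of the circle. In the original units, the particle has therefore left the interval within a time $5L^2$ with probability at least $e^{-S-1}/(2+S)$. This holds for every starting point and every protocol. The Markov property bounds the mean exit time by $5e(2+S)L^2e^S$.
\end{proof}

For comparison, take a constant force. By symmetry we may assume that $u=\lambda+\bar F\ge0$. The mean passage time to the right end of the interval, with reflection at the left end, is at most
\[
\iint_{x<x'}e^{V(x')-V(x)-u(x'-x)}\,dx\,dx'\le L^2e^{\Delta V}.
\]
In the periodic case the stationary density is proportional to $\int_0^\infty e^{V(x+s)-V(x)-us}ds$, or to $e^{-V}$ if $u=0$. Its logarithm oscillates by at most $2\Delta V$, so \eqref{eq:var} gives $D\ge e^{-2\Delta V}$. For a defect on a flat background, both exponents are $O(E)$. The factor $\sqrt{L/w}$ is thus due entirely to the time dependence of the force.

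\subsection{The sinusoidal potential.}
\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
The right side of \eqref{eq:LJ} is the Lifson--Jackson value of $D[0]$ \cite{lifson}, so only the lower bound is needed. As above, we may take $\lambda$ smooth. Let $\pi\propto e^{-V}$ be the equilibrium density, and put
\[
Q(r)=\int_{-r/2}^{r/2}\pi\,dx .
\]
On $[0,L/2]$ the function $V'$ is concave and vanishes at both ends, so it is non--negative. Consequently
\[
4Q''(r)=-2V'(r/2)\,Q'(r)\le0 .
\]
The hypothesis also gives $\int_AV''\le2V'(r/2)$ for every subset $A$ of the circle with measure $r$.

Start from the uniform density. We claim that $\int_A\rho\le Q(|A|)$ at all times and for all $A$. By approximation, it suffices to treat unions of at most $n$ closed arcs, for each $n$. For $\epsilon>0$, maximize
\[
\int_A\rho(x,s)\,dx-Q(|A|)-\epsilon s
\]
over these sets and over $s\in[0,t]$. Suppose the maximum is positive. Then $s>0$, because $Q$ is concave, and $r=|A|$ lies in $(0,L)$. After discarding isolated points, we can write $A$ as a union of disjoint non--degenerate arcs $[a_i,b_i]$.

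Varying one end point shows that $\rho(a_i)=\rho(b_i)=Q'(r)$. Moving both ends of one arc outward by equal amounts shows, at second order, that $\rho_x(b_i)-\rho_x(a_i)\le4Q''(r)$. Since $\rho$ has the same value at all end points, the flux due to $\lambda$ cancels. Therefore
\[
\partial_s\int_A\rho=\sum_i\bigl[\rho_x(b_i)-\rho_x(a_i)\bigr]+Q'(r)\int_AV''
\le4Q''(r)+2V'(r/2)Q'(r)=0 .
\]
At the maximum this derivative must be at least $\epsilon$, a contradiction. Letting $\epsilon\to0$ proves the claim.

The claim says that $\pi$ majorizes $\rho$. By the Hardy--Littlewood--P\'olya inequality \cite{hlp}, $\int\Phi(\rho)\le\int\Phi(\pi)$ for every convex $\Phi$. Taking $\Phi(\rho)=1/\rho$ in \eqref{eq:var} completes the proof.
\end{proof}

For the force $F=\sin2\pi q$ considered in \cite{forte}, this gives $D_{\min}=I_0(1/2\pi)^{-2}$, where $I_0$ is the modified Bessel function. A tilt can inhibit the jumps in one direction, but no protocol reduces the overall spreading.

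\subsection{The sawtooth potential.}
\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Here
\[
S=\frac E2+\frac{EL}{4\sqrt{w(L-w)}}=\Bigl(\frac14+o(1)\Bigr)\mathcal E ,
\]
so Theorem~\ref{thm:limit} gives the upper bound on $\ln(1/D_{\min})$.

For the lower bound, fix $0<r<1$, $K\ge2$ and $0<\eta\le1/8$. Choose a profile with $-1\le\varphi\le0$ that equals $-1$ on an interval of length $r$. The drift $b=F-E/(L-w)$ satisfies \eqref{eq:hyp} with $\beta=0$, and the subtracted constant can be included in the protocol.

Use the sweep of Lemma~\ref{lem:high}, with $\kappa=1$, in Proposition~\ref{prop:trap}. The prefactor in \eqref{eq:diff} is $O(L/w)$, and its logarithm is $o(\mathcal E)$. Hence
\[
\liminf\frac{\ln(1/D_{\min})}{\mathcal E}
\ge\frac12\Bigl(\frac12-\eta\Bigr)(1-\eta)\sqrt{\frac{rK}{K+r}} .
\]
The right side tends to $\frac14$ as $r\to1$, $K\to\infty$ and $\eta\to0$.
\end{proof}

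In particular, the coefficient $\frac14$ in \eqref{eq:S} cannot be lowered.

\subsection{Limits of the method.}
Our protocols reposition the defect very quickly. They need large forces, and we have not bounded the work they consume. The overdamped description is assumed to hold on all the time scales involved. For shallow defects the constants in Theorem~\ref{thm:main} come from a limiting argument and are not explicit, so the required ratio $L/w$ may be very large. Finally, Theorem~\ref{thm:limit} is one--dimensional. It does not limit what strong couplings could achieve in a network.

%*************************
\section{Conclusions}
\label{sec:concl}
%*************************
Under a constant force, the lifetime of a one--dimensional overdamped system is limited by the height of its potential. Under a time--dependent force this limit disappears, and a bound involving the root--mean--square force takes its place. A narrow defect of any fixed shape and height reaches that bound up to a constant factor in the exponent. A steep, high sawtooth reaches it with the exact constant. The sinusoid lies at the opposite extreme, since its diffusion is smallest when it is left alone.

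A natural next question is how much of the factor $\sqrt{L/w}$ survives when the amplitude or the power of the protocol is limited. Its answer would connect the present bounds to the minimum--cost problems of \cite{schmiedl,forte}.

\appendix
%*************************
\section{Derivation of Eq.~(\ref{eq:train})}
\label{app:train}
%*************************
Consider one pass, and measure time from its start. Let $\Omega$ be the largest sum of the increments of $\sqrt2B$ over two non--overlapping subintervals of $[0,t_0]$. It is at most twice the range of $\sqrt2B$, so $\langle\Omega\rangle\le5\sqrt{t_0}$.

A supremum $X$ of centered Gaussian variables with variances at most $\varsigma^2$ obeys $\langle e^{\theta(X-\langle X\rangle)}\rangle\le e^{\theta^2\varsigma^2/2}$ \cite{blm}. With $\varsigma^2=2t_0$ this gives
\begin{equation}
\langle e^{\theta\Omega}\rangle\le\exp\bigl(\theta^2t_0+5\theta\sqrt{t_0}\bigr).
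\label{eq:omega}
\end{equation}

\emph{A pass cannot carry the particle far to the right.} Let $x(t)$ be the translation of the current sweep. It is right--continuous and non--increasing, and the defect lies within $2\ell$ of it. Fix $t\le t_0$, and let $t_1$ be the first time at which $y\ge x-2\ell$. If there is no such time up to $t$, the motion is free on $[0,t]$.

Otherwise let $t_2$ be the last time in $[t_1,t]$ at which $y\le x(t_1)+2\ell$, with $t_2=t_1$ if there is none. The motion is free on $(0,t_1)$ and on $(t_2,t)$, and $y(t_2)-y(t_1)\le4\ell$. In both cases
\begin{equation}
y(t)-y(0)\le4\ell+\Omega .
\label{eq:harm}
\end{equation}

\emph{The cost of a failure.} Let $A_i$ be the event that a test particle, placed at the origin of sweep $i$ when that sweep begins, fails to move left by $\ell$. This event depends only on the noise during sweep $i$, and $\Pr[A_i]\le e^{-H}$.

We have $\Omega\le\Omega'+\Omega''$. Here $\Omega''$ is the same functional of the noise during sweep $i$, and $\Omega'$ is that of the noise with sweep $i$ deleted. So $\Omega'$ is independent of the pair $(\Omega'',A_i)$.

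Condition \eqref{eq:cond} implies $p^2t_0\le H$, and hence $p^2\tau\le H/n$. H\"older's inequality with exponent $\sqrt n$, and \eqref{eq:omega} for the duration $\tau$, give
\[
\langle e^{p\Omega''}\mathbf 1_{A_i}\rangle
\le\exp\Bigl[-H+\frac H{\sqrt n}+\sqrt n\,p^2\tau+5p\sqrt\tau\Bigr]
\le\exp\Bigl[-H+\frac{2H}{\sqrt n}+5\sqrt H\Bigr].
\]
Also $\langle e^{p\Omega'}\rangle\le\exp(p^2t_0+5\sqrt H)$. Let $A=\bigcup_iA_i$. Summing over $i$ and using \eqref{eq:cond}, we get
\begin{equation}
\bigl\langle e^{p(d+4\ell+\Omega)}\,\mathbf 1_A\bigr\rangle\le1 .
\label{eq:fail}
\end{equation}

\emph{Successive passes.} Suppose that $Z_j\le0$. If $A$ does not occur in pass $j$, the particle stays to the left of each test particle, so $Z_{j+1}\le d-a\le z$. If $A$ occurs, \eqref{eq:harm} gives $Z_{j+1}\le Z_j+d+4\ell+\Omega$. By \eqref{eq:fail}, the conditional mean of $e^{pZ_{j+1}}$ is at most $e^{pz}+e^{pZ_j}$.

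Stop the sequence at the first $j$ with $Z_j>0$. After $k$ passes the stopped value of $e^{pZ}$ has mean at most $(k+1)e^{pz}$. Markov's inequality gives \eqref{eq:train}. Together with \eqref{eq:omega} and \eqref{eq:harm}, this proves Lemma~\ref{lem:train}.

%*************************
\section{Derivation of Eq.~(\ref{eq:diff})}
\label{app:diff}
%*************************
Let $q(0)=0$ and $q_j=q(jt_0)$. Set
\[
k=\Bigl\lfloor\frac{L^2e^{\mathcal B}}{8t_0}\Bigr\rfloor,\qquad
X=\max_{j\le k}|q_j|,\qquad
J=\max_{1\le j\le k}|q_j-q_{j-1}| .
\]
Write $\|\cdot\|$ for the root--mean--square norm, and $C$ for absolute constants. Since $v^{-2}\le t_0\le L/v$ and $vL$ is large, we have $kt_0\ge L^2e^{\mathcal B}/16$ and $\ln2k\le3vL$. The protocol has mean $v$, so the usual bound on the maximum of $k$ Gaussian increments gives
\[
\|J\|\le(v+\sup|b|)\,t_0+C\sqrt{t_0\ln2k}\le CL\Bigl(1+\frac{\sup|b|}{v}\Bigr).
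\]

Let $\nu$ be the first index with $|q_\nu|\ge L$. By \eqref{eq:life}, $\Pr[\nu\le k]\le\frac14$. At time $\nu t_0$, start a second solution from zero with the same noise. By \eqref{eq:order},
\[
X\le2L+J+\mathbf 1_{\{\nu\le k\}}X',
\]
where $X'$ has the law of $X$ and is independent of the event $\{\nu\le k\}$. Hence $\|X\|\le4L+2\|J\|$.

Now divide time into blocks of duration $kt_0$, and resample the noise in one block. At the start of that block the particle lies between two consecutive multiples of $L$. Its position at the end of the block therefore changes by at most $X'+X''+L$, where $X'$ and $X''$ have the law of $X$. By \eqref{eq:order}, every later position changes by at most $X'+X''+2L$.

The Efron--Stein inequality \cite{blm} bounds the variance of a function of independent variables by half the sum of the mean square changes caused by resampling each one. After $n$ blocks it gives $\Var q\le2n(\|X\|+L)^2$. Therefore
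\[
D[\lambda]\le\frac{(\|X\|+L)^2}{kt_0}
\le C\Bigl(1+\frac{\sup b^2}{v^2}\Bigr)e^{-\mathcal B},
\]
which is Eq.~\eqref{eq:diff}.

\end{document}
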